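# A Short Proof of Generalization in the Modified Bernoulli Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A linear classifier can be learned by simply averaging the training examples, each multiplied by its label. Schmidt et al. [1] showed that this rule can succeed from a single example in the *Bernoulli model*, where all features are binary and equally informative. The pixels of a handwritten digit, however, differ widely in what they say about the label. Collins, Li and Li [2] therefore gave each feature its own bias, and stated a generalization bound for this *modified Bernoulli model* as their Theorem 1.

Their argument first compares the learned weights with the vector of feature signs, and then converts this into a comparison with the class mean. Only the second comparison enters the error bound, which raises the question:

*Can the learned weights be compared with the class mean directly?*

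They can, and the theorem then follows from two substitutions into one elementary tail bound. The resulting proof gives a stronger conclusion and needs no lower bound on the biases. It also closes a gap, because the conversion step in [2] is invalid in general.

**Roadmap.** In Section 2, we recall the model and the earlier work on it.

In Section 3, we state the theorem and compare our proof with that of [2], which is the only earlier proof of the statement that we know of.

Appendix A contains the complete proof, including the tail bound. Appendix B gives an example in which the conversion step fails, and is not needed for the proof.

## 2 The Modified Bernoulli Model

This section fixes notation and identifies the ideas we borrow. All norms are Euclidean.

**Classification setup.** We use the model of [2], except that biases may be zero.

**Definition 1** (Modified Bernoulli Model)**.** *Fix $\theta^*\in\{\pm1\}^d$ and a nonzero $\tau\in[0,\frac12]^d$. A sample $(x,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$. Given $y$, the features $x_1,\dots,x_d\in\{\pm1\}$ are independent, and $x_j=y\theta_j^*$ with probability $\frac12+\tau_j$.*

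Define $v\in\mathbb R^d$ by $v_j:=\tau_j\theta_j^*$. Then $yx$ has independent $\pm1$ coordinates, and

$$\mathbb E[yx]=2v,\qquad \|v\|=\|\tau\|.$$

We call $2v$ the class mean. The classifier $f_w(x)=\operatorname{sign}\langle w,x\rangle$ can err only when $\langle w,yx\rangle\le0$. We bound the probability of this event, so ties may be broken arbitrarily.

**Earlier bounds.** Theorem 27 of Schmidt et al. [1] treats one sample and equal biases. Its proof uses concentration first for the training point and then for the test point. Both [2] and the present proof follow this plan, and in that special case ours reduces to theirs. Measuring a classifier by its alignment with the class mean is also standard for Gaussian mixtures; see Wang and Thrampoulidis [3, Lemma 1]. The tail bound we use is Hoeffding's inequality [4], and the proof we include is the textbook one [5, Lemma 2.2] specialized to signs.

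Berend and Kontorovich [6] study the same classifier as a weighted vote of experts. Their Equation (8) is the fixed-weight bound that we use for the test point. Their Equation (26) bounds the error *averaged over training sets* by $\exp(-8\|\tau\|^4/d)$. Applying Markov's inequality to that average gives a confidence level that does not improve with the number of samples, so it does not yield the theorem of [2].

## 3 Linear Classification by Averaging

In this section we state the bound and describe what the direct comparison removes from its proof.

### 3.1 The Error Bound

**Theorem 1.** *Let $(x^{(1)},y^{(1)}),\dots,(x^{(n)},y^{(n)})$ be independent samples from $\mathcal D$, and put $z:=\frac1n\sum_i y^{(i)}x^{(i)}$. With probability at least $1-\exp(-n\|\tau\|^2/2)$, the vector $z$ is nonzero and $\hat w:=z/\|z\|$ satisfies*

$$\mathbb P_{(x,y)\sim\mathcal D}[f_{\hat w}(x)\ne y]\le\exp\left(-\frac{2\|\tau\|^4}{d}\right).\tag{1}$$

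*In particular, if $\tau_j\ge\epsilon>0$ for all $j$, then with probability at least $1-\exp\big(-n(\sum_j\tau_j)^2/(2d)\big)$,*

$$\mathbb P_{(x,y)\sim\mathcal D}[f_{\hat w}(x)\ne y]\le\exp\left(-\frac{2\epsilon^2(\sum_j\tau_j)^2}{d}\right).\tag{2}$$

*Proof.* See Appendix A. $\square$

The second assertion is Theorem 1 of [2], with the same constants. The first improves both the error and the confidence whenever the biases are unequal. It also allows uninformative features, such as the border pixels of an image. For example, if half of the biases are $0$ and half are $\frac14$, then (2) does not apply, while (1) gives error at most $e^{-d/512}$.

### 3.2 Comparison with the Earlier Proof

The argument of [2, Appendix A] has four stages:

1. Hoeffding's inequality bounds the test error in terms of $\langle\hat w,v\rangle$.
2. McDiarmid's inequality bounds the lower tail of a different inner product, $\langle z,\theta^*\rangle$.
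3. This bound is inverted, normalized and tuned to give a lower bound on $\langle\hat w,\theta^*\rangle$.
4. The two inner products are linked by the claim $\epsilon\langle\hat w,\theta^*\rangle\le\langle\hat w,v\rangle$.

We replace the last three stages by a second use of the inequality behind the first. The test margin is the projection of one signed sample onto $\hat w$. The quantity that controls this margin is the projection of an average of $n$ signed samples onto $v$. A single bound on projections therefore handles both. The proof needs no bounded-differences inequality, no estimate along $\theta^*$, and no conversion between directions.

Removing the fourth stage also matters for correctness. That claim, Equation (20) of [2], is equivalent to

$$\sum_j(\tau_j-\epsilon)\,\theta_j^*\hat w_j\ge0.$$

It holds if every learned weight has the correct sign, but the event constructed in [2] does not ensure this. Appendix B shows that the event can contain classifiers whose error is arbitrarily close to $1$.

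## 4 Concluding Remarks and Future Directions

We have derived the bound of Collins, Li and Li from one tail inequality, applied along the class mean and then along the learned weights. The tools are classical. The simplification comes from the choice of the first direction, which also repairs the earlier argument and removes its dependence on the weakest feature.

**Future Directions.** Like [2], we use the worst-case estimate $\|z\|\le\sqrt d$. Since $\|z\|\to2\|\tau\|$ as $n\to\infty$, controlling this norm should give better bounds for large samples, at the cost of a longer proof. The thresholding of robustly trained weights observed in [2] is a separate question, which we do not address.

## A Proof of Theorem 1

*Proof.* Let $z_m$ be the average of $m$ independent copies of $yx$. Hoeffding's inequality, proved below, says that for every fixed unit vector $a$ and every $t\ge0$,

$$\mathbb P\big[\langle a,z_m\rangle\le2\langle a,v\rangle-t\big]\le e^{-mt^2/2}.\tag{3}$$

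Take $m=n$, $a=v/\|\tau\|$ and $t=\|\tau\|$. This shows that $\langle z,v\rangle>\|\tau\|^2$ with probability at least $1-e^{-n\|\tau\|^2/2}$.

Fix any training set for which this holds. Then $z\ne0$, and $z\in[-1,1]^d$ gives $\langle\hat w,v\rangle>\|\tau\|^2/\sqrt d$. For an independent test point, take $m=1$, $a=\hat w$ and $t=2\langle\hat w,v\rangle$ in (3):

$$\mathbb P\big[\langle\hat w,yx\rangle\le0\big]\le e^{-2\langle\hat w,v\rangle^2}\le e^{-2\|\tau\|^4/d}.$$

This proves the first assertion. The second follows because $\|\tau\|^2\ge\epsilon\sum_j\tau_j$ when all $\tau_j\ge\epsilon$, and $\|\tau\|^2\ge(\sum_j\tau_j)^2/d$ by Cauchy–Schwarz. $\square$

*Proof of (3).* For a random variable $\xi\in\{\pm1\}$, let $\phi(s):=\log\mathbb E e^{s\xi}$. Then $\phi(0)=0$ and $\phi'(0)=\mathbb E\xi$, while $\xi^2=1$ gives $\phi''=1-(\phi')^2\le1$. Hence $\mathbb E e^{s(\xi-\mathbb E\xi)}\le e^{s^2/2}$ for all real $s$. Multiply these bounds over the $md$ independent signs that make up $z_m$, with $s=-ta_j$ in coordinate $j$, to get

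$$\mathbb E\exp\big(-mt\langle a,z_m-2v\rangle\big)\le e^{mt^2/2}.$$

On the event in (3), the exponential on the left is at least $e^{mt^2}$, so Markov's inequality gives (3). $\square$

## B An Example for Section 3.2

With $\theta^*=\mathbf 1$, the argument of [2] shows that the event $\langle z,\mathbf 1\rangle>\sum_j\tau_j$ is likely, and then deduces (2) on that event. The following example shows that this deduction is false.

Let $n=1$, $d=3k$ and $\epsilon=0.1$. Give the first $k$ features bias $0.4$ and the other $2k$ features bias $0.1$. With positive probability, $z$ equals $-1$ on the first group and $+1$ on the second. In that case

$$\langle z,\mathbf 1\rangle=k>0.6k=\sum_j\tau_j,\qquad\text{but}\qquad\langle z,v\rangle=-0.2k.$$

Thus the event occurs, and $\epsilon\langle\hat w,\mathbf 1\rangle\le\langle\hat w,v\rangle$ fails. Moreover, (3) with $m=1$, $a=-\hat w$ and $t=-2\langle\hat w,v\rangle$ gives

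$$\mathbb P\big[\langle\hat w,yx\rangle\ge0\big]\le e^{-2k/75}.$$

As $k\to\infty$, the error of this classifier tends to $1$, while the right side of (2) equals $e^{-0.0024k}$ and tends to $0$. Such training sets are rare, so they do not contradict the theorem. The event $\langle z,v\rangle>\|\tau\|^2$ used in Appendix A excludes them.
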